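# A Short Stability Proof for the Search Direction of the Speeding-Up and Slowing-Down Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a short proof of the theorem of Al-Abri, Lin, Tao, and Zhang on the continuous-time Speeding-Up and Slowing-Down (SUSD) method. The theorem states that, while the gradient norm exceeds a threshold, alignment of the search direction with the negative gradient is asymptotically stable in the absence of disturbances, and locally input-to-state stable under small ones. We factor one quadratic and integrate a linear inequality for each factor. Both assertions follow from the resulting explicit estimate, with no Lyapunov theorem or invariant-set argument. Like the original proof, this deduction uses a rate that is bounded away from zero. We show separately that without such a bound the first assertion remains true, while the second holds when the disturbance is measured relative to the rate and can fail otherwise.**

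***Index Terms*—Derivative-free optimization, input-to-state stability, Riccati inequality, source seeking.**

## I. Introduction

Derivative-free methods must find a descent direction from function values alone. In the SUSD method, a swarm of candidate solutions moves along the axis in which it is least spread, each at a speed set by its own function value. The differences in speed turn this axis. The strategy comes from planar source seeking [2], [3], and Al-Abri, Lin, Tao, and Zhang [1] extended it to optimization in any dimension. Their main result [1, Th. 1] concerns the error $\theta\in[0,2]$ between the axis and the negative gradient direction. It asserts asymptotic stability of the unforced error dynamics and local input-to-state stability (ISS) of the forced dynamics, provided the gradient is large enough.

The proof in [1] is the only one known to us. It introduces the Lyapunov function $V=\theta/(2-\theta)$, estimates $\dot V$ without input, and argues that $[0,2)$ is invariant. It then estimates $\dot V$ again with input, constructs comparison functions, and invokes the ISS Lyapunov theorem [4, Th. 4.19].

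Scalar Riccati equations have been used for related alignment problems. Frouvelle and Liu [5, proof of Prop. 3] compare a perturbed flow on the sphere with $y'=\lambda(1-y^2)-\varepsilon$ and read off its limiting behavior from the two roots. This is the closest precedent for our argument. Berkane and Tayebi [6] deduce the stability of an undisturbed attitude filter from a closed-form solution. Working with the distances to the two roots is a classical way to solve a Riccati equation, and the integrating factor we use is that of Gronwall's lemma. We claim no novelty for these tools.

The contributions of this letter are: **i)** a proof of both parts of [1, Th. 1] by one elementary computation, under the lower bound on the rate that [1] uses implicitly, **ii)** explicit decay, gain, and range of initial errors, and **iii)** a determination of what remains true without that lower bound. The argument that replaces the one in [1] is the proof of Theorem 1 in Section IV. Section III rederives the equation to which the theorem refers, so that no lemma of [1] is needed. Section V treats iii), which [1] does not address.

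## II. Problem Formulation

Let $z:\mathbb R^d\to\mathbb R$ be of class $\mathcal C^2$, with $d\ge2$. Agents $x_1,\dots,x_M\in\mathbb R^d$ have center $x_c=\frac1M\sum_i x_i$ and covariance matrix
$$C=\sum_{i=1}^M(x_i-x_c)(x_i-x_c)^{\mathsf T}.$$
Its eigenvalues are $\lambda_1\le\dots\le\lambda_d$, with orthonormal eigenvectors $v_1,\dots,v_d$. Write $z_i=z(x_i)$, $z_c=z(x_c)$, and $\bar z=\min_i z_i$. For a gain $\gamma>0$, the SUSD law is
$$\dot x_i=f_i\,v_1,\qquad f_i=F(z_i).\tag{1}$$
The *linear mapping* is $F(y)=\gamma y$, for which we set $\sigma=1$. The *exponential mapping* is $F(y)=\gamma(1-e^{\bar z-y})$, for which we set $\sigma=e^{\bar z-z_c}$. In both cases $F'(z_c)=\gamma\sigma$.

Let $g=\|\nabla z(x_c)\|$, $N=\nabla z(x_c)/g$, and $H=\nabla^2z(x_c)$. Put $\zeta=\frac1{\gamma M}\sum_i f_i$, so that $\dot x_c=\gamma\zeta v_1$. The Taylor remainders of the speeds and their first moment are
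$$\omega_i=f_i-F(z_c)-\gamma\sigma g\langle N,x_i-x_c\rangle,\qquad \bar\omega=\sum_i\omega_i(x_i-x_c).$$

*Assumption 1:* The trajectory of (1) is defined for all $t\ge0$, with $v_1$ continuous, $0<\lambda_1<\lambda_2$, $g>0$, and $\zeta\ge0$.

This is the setting in which the formulas of [1] are defined, and it is assumed throughout. For the sign of $\zeta$, see [1, Remark 2]. Given $\epsilon\in(0,1)$, the threshold [1, eq. (23)] is
$$\mu=\frac{d-1}{2\lambda_1\sigma\epsilon}\,\frac{\lambda_d-\lambda_1}{\lambda_2-\lambda_1}\left(\|\bar\omega\|+\sqrt{\|\bar\omega\|^2+\frac{4\lambda_1\sigma\epsilon\zeta\|H\|(\lambda_2-\lambda_1)^2}{(\lambda_d-\lambda_1)(d-1)^2}}\right).\tag{2}$$
The problem is to bound the error $\theta=1+\langle v_1,N\rangle$, which vanishes exactly when $v_1=-N$.

## III. The Optimization Dynamics

*Lemma 1:* Along (1),
$$\dot\theta=-\gamma\sigma g\sum_{k=2}^d\frac{\lambda_k}{\lambda_k-\lambda_1}\langle N,v_k\rangle^2+\delta,\tag{3}$$
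where $\delta=\langle\dot N,v_1\rangle-\sum_{k\ge2}\langle N,v_k\rangle\langle v_k,\bar\omega\rangle/(\lambda_k-\lambda_1)$.

*Proof:* We condense the calculation of [1]. Since $\sum_i(x_i-x_c)=0$,
$$\dot C=v_1b^{\mathsf T}+bv_1^{\mathsf T},\qquad b=\sum_i f_i(x_i-x_c)=\gamma\sigma g\,CN+\bar\omega.\tag{4}$$
The eigenvalue $\lambda_1$ is simple, so $\lambda_1$ and $v_1$ are $\mathcal C^1$. Differentiating $Cv_1=\lambda_1v_1$ and pairing with each eigenvector gives
$$\dot\lambda_1=2\langle v_1,b\rangle,\qquad \langle v_k,\dot v_1\rangle=-\frac{\langle v_k,b\rangle}{\lambda_k-\lambda_1}\quad(k\ge2).\tag{5}$$
Insert these components and $\langle v_1,\dot v_1\rangle=0$ into $\dot\theta=\langle N,\dot v_1\rangle+\langle\dot N,v_1\rangle$. ■

Equation (3) is [1, eq. (22)]. As in [1], we now regard $\delta$ as an external input, while $\sigma$, $g$, $\lambda_k$, and $\mu$ are functions of time supplied by the trajectory. A *solution* is a locally absolutely continuous $\theta$ that satisfies (3) almost everywhere, with $\theta=1+\langle v_1,N\rangle$ for some unit vector $N(t)$ and orthonormal frame $v_k(t)$. In particular $0\le\theta\le2$. The error of the swarm itself is one such solution.

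Local ISS [7] means that
$$\theta(t)\le\beta(\theta(0),t)+\chi(\|\delta\|_\infty)\tag{6}$$
for all sufficiently small initial errors and inputs, with $\beta$ of class $\mathcal{KL}$ and $\chi$ of class $\mathcal K$.

## IV. The Convergence Analysis

Define the rate and its integral by
$$a=\gamma\sigma g\,\frac{\lambda_d}{\lambda_d-\lambda_1}\ \ge\ \gamma\sigma g,\qquad A(t)=\int_0^t a.$$
The proof in [1] handles the coefficients of (3) as though they were constants. In particular, it applies [4, Th. 4.19], which needs a time-independent decay bound, to the bound $-2(1-\epsilon)\gamma\sigma gV$. It therefore uses
$$\gamma\sigma g\ge a_0\quad\text{for some constant }a_0>0.\tag{7}$$
If $\sigma$ and $\mu$ are read as positive constants, (7) is just the hypothesis $g>\mu$, with $a_0=\gamma\sigma\mu$. Section V covers the case where (7) is not assumed.

*Theorem 1:* Suppose that, at all times, $g>\mu$ and
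$$|\delta|\le\gamma\sigma\epsilon\,\frac{\lambda_1}{\lambda_d-\lambda_1}\,\mu.\tag{8}$$
Then $q:=\|\delta/a\|_\infty\le\epsilon$. With $s=\sqrt{1-q}$, every solution of (3) with $\theta(0)<1+s$ satisfies
$$\theta(t)\le\frac{2\theta(0)}{1+s-\theta(0)}\,e^{-2sA(t)}+1-s.\tag{9}$$
Consequently, under (7):

**i)** For $\delta=0$, the equilibrium $\theta=0$ is asymptotically stable, and $\theta(t)\to0$ for every $\theta(0)\in[0,2)$.

**ii)** The forced system is locally ISS. Explicitly, let $s_0=\sqrt{1-\epsilon}$ and $\theta(0)\le R<1+s_0$. For every input satisfying (8),
$$\theta(t)\le\frac{2\theta(0)}{1+s_0-R}\,e^{-2s_0a_0t}+\frac{\|\delta\|_\infty}{a_0}.\tag{10}$$

*Proof:* Since $\mu<g$ and $\lambda_1<\lambda_d$, (8) gives $q\le\epsilon$. In (3), every weight $\lambda_k/(\lambda_k-\lambda_1)$ is at least $\lambda_d/(\lambda_d-\lambda_1)$, and $\sum_{k\ge2}\langle N,v_k\rangle^2=1-(1-\theta)^2$. Using $\delta\le qa$, we get
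$$\dot\theta\le-a\left[s^2-(1-\theta)^2\right]=-a\,uw,$$
where $u=\theta-(1-s)$ and $w=(1+s)-\theta$.

This is a linear inequality for either factor: $\dot u\le-(aw)u$ and $\dot w\ge(au)w$. Whatever the signs of $u$ and $w$, it follows that $u\,e^{\int_0^t aw}$ is nonincreasing and $w\,e^{-\int_0^t au}$ is nondecreasing. Since $u(0)\le\theta(0)$, $w(0)>0$, and $w\le2$,
$$u(t)\le\theta(0)\,e^{-\int_0^t aw},\qquad e^{\int_0^t au}\le\frac{2}{w(0)}.$$
But $u+w=2s$, so $e^{-\int_0^t aw}=e^{-2sA(t)}e^{\int_0^t au}$, and (9) follows.

Under (7), $A(t)\ge a_0t$. For i), put $s=1$ in (9). For ii), use $s\ge s_0$ and $1-s\le1-s^2=q\le\|\delta\|_\infty/a_0$. ■

*Remark 1:* The proof uses (8) only through $|\delta|\le\epsilon a$. It therefore admits inputs larger than (8) by the factor $\lambda_d/\lambda_1$, and under (7) it admits the whole ball $\|\delta\|_\infty\le\epsilon a_0$. Any initial time may replace $0$, so i) and ii) are uniform in the initial time.

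*Remark 2:* The range $\theta(0)<1+s$ cannot be enlarged, because $\theta\equiv1+s$ solves (3) when $d=2$ and $\delta=qa$. For $q=0$, the quotient $u/w$ is the function $V$ of [1]. Treating its numerator and denominator separately avoids the pole, which is why no invariant set is needed.

*Remark 3:* The unforced estimate [1, eq. (24)] has $\lambda_1/(\lambda_d-\lambda_1)$ where we have $\lambda_d/(\lambda_d-\lambda_1)$. The difference matters. Take $d=2$, an affine $z$, the linear mapping, and $\theta(0)<1$. Then $\delta=0$ and $\theta$ is nonincreasing. By (4) and (5), $\lambda_2$ is constant and $\dot\lambda_1=-2\gamma g(1-\theta)\lambda_1$. The smaller rate thus has a finite integral and does not by itself force convergence.

## V. The Analysis Without a Uniform Rate

The threshold (2) varies along the trajectory, so $g>\mu$ may also be read as a purely pointwise condition, which does not imply (7). We show that it still forces $A(t)\to\infty$. Nothing in this section is needed for Theorem 1.

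### A. What Remains True

*Lemma 2:* Along (1), $\inf_t\sigma>0$.

*Proof:* Only the exponential mapping needs an argument. The function $\bar z(t)$ is locally Lipschitz. At a time $t>0$ where it is differentiable, choose $i$ with $z_i=\bar z$. There $z_i-\bar z$ has a minimum and $f_i=0$, so $\dot{\bar z}=\dot z_i=0$. Hence $\bar z$ is constant.

Choose $j$ with $z_j(0)=\bar z$. From $0\le f_j\le\gamma(z_j-\bar z)$ we get
$$\tfrac{d}{dt}(z_j-\bar z)\le\gamma\|\nabla z(x_j)\|\,(z_j-\bar z).$$
An integrating factor gives $z_j\equiv\bar z$, so agent $j$ never moves.

By (4) and (5), $\operatorname{tr}\dot C=\dot\lambda_1$, so $\Lambda=\lambda_2+\dots+\lambda_d$ is constant. Therefore $\|x_c-x_j\|^2\le\operatorname{tr}C\le2\Lambda$. The center stays in a fixed ball, so $z_c$ is bounded and $\sigma=e^{\bar z-z_c}$ is bounded away from zero. ■

In particular, (7) holds for both mappings whenever $g$ is bounded away from zero.

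*Theorem 2:* Suppose that $g>\mu$ and (8) hold at all times, but do not assume (7). Then assertion i) of Theorem 1 still holds. Moreover, with $c=\gamma g(0)\inf_t\sigma>0$ and $\theta(0)\le R<1+s_0$,
$$\theta(t)\le\frac{2\theta(0)}{1+s_0-R}\,(1+ct)^{-2s_0}+\|\delta/a\|_\infty.\tag{11}$$
Thus (6) holds with the relative input $\delta/a$ in place of $\delta$.

*Proof:* Dropping $\|\bar\omega\|$ from (2) gives
$$g^2>\mu^2\ge\frac{(\lambda_d-\lambda_1)\,\zeta\|H\|}{\lambda_1\sigma\epsilon},$$
so $\gamma\zeta\|H\|\le ag$. Along the trajectory, $\dot g=\gamma\zeta\langle N,Hv_1\rangle\ge-ag$, and hence $ge^A\ge g(0)$. It follows that
$$\tfrac{d}{dt}e^A=ae^A\ge\gamma\sigma ge^A\ge c.$$
Thus $e^{A(t)}\ge1+ct$, and both claims follow from (9). ■

*Remark 4:* The gain constructed in [1] is also a function of the relative input. It equals
$$1-\sqrt{1-\frac{\lambda_d}{\epsilon\lambda_1}\,\frac{|\delta|}{a}}\,,$$
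and its supremum over time is at least the term $1-s$ in (9).

### B. What Can Fail

Without (7), the estimate (6) with the unweighted norm $\|\delta\|_\infty$ can be false.

Take $d=2$, the linear mapping, $\gamma=1/4$, and $\epsilon=1/2$. Choose a smooth $z(p,y)$ that equals $-32\log p$ for $p\ge1$, $|y|\le1/2$, and equals $1$ for $|y|\ge1$. The four agents $(p\pm1,\pm2)$, with $p=2+t/4$, solve (1) with $C=\operatorname{diag}(4,16)$ and $v_1=(1,0)$.

Here $\sigma=\zeta=1$, $g=32/p$, and $\|H\|=g^2/32$. All speeds are equal, so $b=0$, and (4) gives $\|\bar\omega\|=g$. Then (2) gives $\mu=3g/4<g$. The rate is $a=g/3$, and (8) reads $|\delta|\le g/32$.

Let $\theta(0)=0$, and apply the input $\delta=0$ before time $T$ and $\delta=g/48$ from then on. For $t\ge T$, equation (3) becomes
$$\dot\theta=a\left[\tfrac1{16}-\theta(2-\theta)\right].$$
Since $A(t)\to\infty$, we have $\theta(t)\to1-\sqrt{15}/4>0$ for every $T$. Yet $\|\delta\|_\infty=g(T)/48\to0$ as $T\to\infty$, which contradicts (6). The ISS assertion of [1, Th. 1] therefore needs either a uniformity condition, as in Theorem 1, or a weighted input, as in Theorem 2.

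## VI. Conclusion

Both parts of the SUSD stability theorem follow from the estimate (9), whose proof needs only a difference of squares and two integrating factors. When the rate is bounded away from zero, the estimate gives exponential decay and a linear ISS gain. Under the pointwise threshold condition alone, it gives asymptotic stability and local ISS with respect to the relative input. As in [1], these results concern the search direction in continuous time, and the disturbance bound is a hypothesis. They do not assert convergence of the discrete algorithm to a minimizer.
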